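# Screening Variables by AIC Before Combining Models: Does Overfitting Protect Against Underfitting?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convenient way to shorten the list of models to be combined is to discard the variables that AIC leaves out. Since AIC overfits, these variables are thought to be of little use. We examine this belief for all-subset regression with $p$ predictors and Gaussian errors of known variance. Firstly, we show that it can fail badly. There are designs with bounded condition number in which the only true variable has a full-model $z$-statistic of order $\sqrt p$, and AIC discards it with probability arbitrarily close to $1/2$. Both the order $\sqrt p$ and the value $1/2$ are best possible. Secondly, for a penalty of $a\log p$ per variable and one true variable, we determine the worst-case squared error caused by screening over all full-rank designs. In units of $\sigma^2/n$, it is $p^{1-a/2+o(1)}$ for $0<a<2$ and $O(\log p)$ for $a>2$. Thus a lighter penalty can underfit far more than a heavier one, and BIC is affected when $p\ge n^{1/2+\epsilon}$. Thirdly, we show that the failure does not occur with independent Gaussian predictors when $p/n$ is bounded away from one.

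KEY WORDS: AIC; BIC; Minimal penalty; Model combining; Model screening; Post-selection inference; Underfitting.

## 1 Introduction

With more than a few predictors, the list of subset models is usually shortened before the models are combined. Yuan and Yang (2004) built such a step into their method ARMS and gave a risk bound that charges for the probability of losing the best model. In their Section 4.3 they suggest running AIC and then combining only the submodels of the selected model. The reasoning is familiar: AIC errs on the side of large models, so it should contain whatever matters.

For a fixed number of predictors and fixed coefficients, this reasoning is correct. AIC underfits with vanishing probability (Nishii (1984)), and the probability is exponentially small under mild conditions (Guyon and Yao (1999)). Such statements are not uniform in the coefficients (Leeb and Pötscher (2005)), but one expects the exceptions to be variables within a few standard errors of zero, whose loss costs little.

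Much is known about light penalties when $p$ is large. The level $2\log p$ appears in Foster and George (1994). Birgé and Massart (2007) showed that smaller penalties make the risk of selection explode for orthogonal designs, and Chen and Chen (2008) pointed out that BIC is too liberal when $p$ exceeds $\sqrt n$. These results concern the inclusion of false variables, which a later combining step can repair. The loss of a true variable cannot be repaired. Guo, Zhu and Fan (2020) gave sufficient conditions under which best subset selection with an overestimated size retains the true variables. We know of no result showing that overfitting can itself cause a strong variable to be lost.

This leaves three questions.

1. How strong must a variable be for AIC to retain it, whatever the other predictors are?
2. Does a smaller penalty make screening safer?
3. For which designs is the usual intuition right?

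For the first question there is a trivial bound. Comparison with the full model shows that AIC retains any variable whose full-model $z$-statistic exceeds $\sqrt{2p}$ in absolute value. We show that this order cannot be improved, even for well-conditioned designs with one true variable. For the second, we show that, in the worst case and to first order in the exponent, screening with a light penalty is as harmful as selecting with it. For the third, we prove that independent Gaussian predictors are safe for every penalty.

The construction also bears on post-selection inference. Berk, Brown, Buja, Zhang and Zhao (2013) showed that a deliberate search for significance can give a prespecified null variable a $z$-statistic of order $\sqrt p$. We show that ordinary AIC can do the same.

Section 2 sets up the problem. Sections 3, 4 and 5 treat the three questions in turn, and Section 6 concludes. Proofs are in Section 7.

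## 2 Problem setup

Consider
$$Y=f+\sigma\xi,\qquad f=X\beta,\qquad \xi\sim N(0,I_n),$$
where $X$ has columns $x_1,\dots,x_p$ and rank $p\le n$. Unless stated otherwise, $X$ is fixed and $\sigma$ is known. Write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. For $S\subset\{1,\dots,p\}$, let $P_S$ be the projection onto the span of $\{x_j:j\in S\}$. The selected model $\hat S$ minimizes
$$C_\lambda(S)=|Y-P_SY|^2/\sigma^2+\lambda|S|$$
over all subsets, with ties broken by a fixed rule. AIC has $\lambda=2$ and BIC has $\lambda=\log n$.

Define the *screening error*
$$e(\hat S)=|f-P_{\hat S}f|^2/\sigma^2 .$$
Any estimator $\hat f$ that is a linear combination of the retained variables satisfies
$$|\hat f-f|^2/n\ \ge\ \sigma^2e(\hat S)/n. \tag{1}$$
This covers every way of weighting the submodels of $\hat S$, including weights chosen with knowledge of $f$.

Our lower bounds use only one true variable, $f=\beta_1x_1$. Its strength is
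$$t=|f-P_{\{2,\dots,p\}}f|/\sigma,$$
the absolute mean of its $z$-statistic in the full model. If $x_1$ is discarded, then $e(\hat S)\ge t^2$.

As a benchmark, the exponentially weighted mixture of Leung and Barron (2006), with prior probabilities $\pi_S$, satisfies
$$E|\hat f-f|^2\le\min_S\{E|P_SY-f|^2+4\sigma^2\log(1/\pi_S)\}.$$
Take $\pi_S^{-1}=(p+1)\binom p{|S|}$. For one true variable, combining without screening then has risk $O(\sigma^2\log p/n)$ on every design.

## 3 A liberal criterion can discard a very strong variable

### 3.1 The main result

**Theorem 1:** Let $\lambda\ge2$ and $0<\eta<1/2$. There is a constant $K=K(\lambda,\eta)$ such that, for all $n\ge p\ge K$, some design of rank $p$ has the following properties.

(i) For some $f=\beta_1x_1$ with $t^2\ge p/K$, with probability at least $1/2-\eta$, every model containing $x_1$ has criterion value at least $C_\lambda(\hat S)+\lambda-1$. In particular, $x_1$ is discarded.

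(ii) If instead $f=0$, then with probability at least $1-\eta$ the variable $x_1$ is selected, and its squared $z$-statistic in the selected model is at least $p/K$.

(iii) The columns have equal length, and the condition number of $X$ is bounded by a constant depending only on $\lambda$ and $\eta$. The cosine between $x_1$ and any other column is at most $\sqrt{K/p}$ in absolute value.

For fixed $\eta$, one can take $K\le\exp\{\lambda/2+o(\lambda)\}$ as $\lambda\to\infty$.

By (1), every method that combines after AIC screening has risk of order at least $\sigma^2p/n$ on this design. This is the order of the risk of the full model. When $p$ is proportional to $n$, no such method is consistent.

The probability in (i) is sharp.

**Proposition 1:** For every design, every $\lambda\ge0$ and every $f=\beta_1x_1\neq0$,
$$P(1\notin\hat S)\le\frac12+\frac{\lambda}{10t}.$$

The limit $1/2$ is special to one true variable. With $k$ mutually orthogonal copies of the design in Theorem 1, at least one of the $k$ true variables is lost with probability at least $1-(1/2+\eta)^k$.

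### 3.2 Why does it happen?

The false variables form many orthogonal blocks. In each block, the criterion nearly always picks one variable to fit noise. The block is arranged so that this variable can also fit one distinguished coordinate at no extra cost, provided the coordinate is at least $\sigma$ in absolute value. Leaving some signal in that coordinate therefore *lowers* the expected criterion value.

The true variable is the sum of the distinguished directions and a direction of its own. Including it lets the criterion decide how much signal to leave in the blocks. The preferred amount is $\pm A$ for some $A>0$. If the true signal already equals $A$, the true variable is not worth its penalty. Half of the time the noise favors $-A$, which explains the $1/2$.

The mechanism resembles the incidental parameter problem of Neyman and Scott (1948). Here the incidental parameters are the choices of variables within the blocks.

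### 3.3 Random predictors and lists of top models

Yuan and Yang work with random predictors and unknown variance, and they also screen by keeping a list of top-ranked models. None of these features protects the AIC list.

**Corollary 1:** For each $\eta\in(0,1/2)$ there is $c>0$ such that, for every sufficiently large $p$, there are a number $b$ and a $p\times p$ correlation matrix $\Sigma$, with condition number at most $1/c$, for which the following holds. Let the rows of $X$ be iid with mean zero and covariance $\Sigma$, independent of the errors. Let $\beta=(b\sigma/\sqrt n,0,\dots,0)$, and rank the models by $n\log|Y-P_SY|^2+2|S|$. For all sufficiently large $n$, with probability at least $1/2-\eta$, none of the best $\lfloor e^{c\sqrt p}\rfloor$ models contains $x_1$. On this event, every linear combination of their fits has squared $L_2(P_X)$ loss at least $c\sigma^2p/n$.

The corollary concerns one screening pass with AIC. It does not analyze the union of the AIC and BIC lists, or averaging over repeated screenings.

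## 4 How large must the penalty be?

The following upper bound is of the type proved by Birgé and Massart (2001). We need a version that keeps the dependence on a small penalty explicit.

**Proposition 2:** For every design, $\lambda\ge0$ and $0<\alpha\le1/2$,
$$Ee(\hat S)\le\frac{E|P_{\hat S}Y-f|^2}{\sigma^2}\le\frac1\alpha\Big[\min_S\{e(S)+\lambda|S|\}+4\log\frac1\alpha+\frac{8p}{\sqrt\alpha}\,e^{-(1-\alpha)^2\lambda/2}\Big].$$

Let $W(n,p,\lambda)$ be the supremum of $Ee(\hat S)$ over all designs of rank $p$ and all $f=\beta_1x_1$.

**Theorem 2:** Let $n\ge p\to\infty$.

(i) If $\lambda\ge2$ is fixed, then $W(n,p,\lambda)$ is of exact order $p$.

(ii) If $\lambda/\log p\to a\in(0,2)$, then $W(n,p,\lambda)=p^{1-a/2+o(1)}$.

(iii) If $\lambda/\log p\to a\in(2,\infty)$, then $W(n,p,\lambda)=O(\log p)$.

The same statements hold for the worst-case value of $E|P_{\hat S}Y-f|^2/\sigma^2$.

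For BIC with $p=\lfloor n^b\rfloor$, the worst-case screening error is therefore $n^{b-1/2+o(1)}$ when $1/2<b\le1$, and $O(\log n)$ when $0<b<1/2$. In the first range, our bound on the condition number grows with $n$.

The effect of the penalty on underfitting is not monotone. Take the AIC example of Theorem 1. AIC loses the true variable almost half of the time. By Proposition 2 and Markov's inequality, the much heavier penalty $3\log p$ loses it with probability $O(\log p/p)$.

## 5 When is liberal screening safe?

For orthogonal designs, $\hat S$ is obtained by thresholding the $z$-statistics, so each true variable contributes $O(1+\lambda)$ to $Ee(\hat S)$. For independent random predictors with $p$ proportional to $n$, the sample design is far from orthogonal. Nevertheless, a similar conclusion holds.

**Theorem 3:** Suppose that $X$ has iid $N(0,1)$ entries independent of $\xi$, that $p\le(1-\kappa)n$ with $0<\kappa<1$, and that $\beta$ has $k\ge1$ nonzero entries. For every $\lambda\ge0$ and every $z>0$ with $4\lambda k/\kappa\le z\le n$,
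$$P\Big(\sum_{j\notin\hat S}\beta_j^2\ge\frac{\sigma^2z}{n}\Big)\le2^{k+1}\exp(-\kappa^2z/1024).$$

The sum is the squared $L_2(P_X)$ distance from the regression function to the span of the retained variables. For AIC with $k/n$ small, it is of order $\sigma^2k/n$, however many false variables are selected.

The failure in Theorem 1 also depends on the nonconvexity of subset selection. We record an elementary contrast, for which no novelty is claimed.

**Proposition 3:** Suppose that $|x_j|^2=n$ for all $j$, that the smallest eigenvalue of $X^TX/n$ is at least $\kappa>0$, and that $\beta$ has $k$ nonzero entries. For $\tau\ge0$, let $\hat b$ minimize $|Y-Xb|^2/2+\tau\sigma\sqrt n\,\|b\|_1$. Then
$$E\sum_{j:\hat b_j=0}\beta_j^2\le\frac{(1+\tau)^2}{\kappa^2}\,\frac{\sigma^2k}{n}.$$

Thus a lightly penalized Lasso is a safe screen on the designs that defeat AIC in Theorem 1.

## 6 Conclusion

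- The tendency of AIC to overfit does not guarantee that it retains the important variables. On some well-conditioned designs it discards a variable that is of order $\sqrt p$ standard errors from zero.
- Over all full-rank designs, the threshold between polynomial and logarithmic screening error is a penalty of $2\log p$ per variable.
- With independent Gaussian predictors, the usual intuition is correct. Simulations with such predictors will not reveal the problem.

Our designs contain groups of highly correlated variables, and the constants are very large. The results rule out a general guarantee for AIC screening, but do not say how often it fails in applications. We do not know whether the failure is possible with condition number close to one.

## 7 Appendix

Throughout, $\sigma=1$. Rescaling columns does not change the criterion.

### 7.1 Construction of one block

A *block* is a basis $z_1=e_1,z_2,\dots,z_N$ of $\mathbb R^N$, used as a design. Let $Z\sim N(0,I_N)$. Let $\Psi(x)$ be the minimum criterion value for the response $(x,Z_2,\dots,Z_N)$, and put
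$$\psi(m)=\Psi(Z_1+m),\qquad \rho(x)=(1-|x|)_+^2.$$

**Lemma 1:** For every $\lambda\ge2$, $R>0$ and $\delta\in(0,1)$, there is a block such that, for all $|m|\le R$,
$$E\{\psi'(m)-\rho'(Z_1+m)\}^2\le\delta,\qquad E\{\psi(m)-\inf\psi\}\le2. \tag{2}$$
For fixed $R$ and $\delta$, one can take $\log N\le\lambda/2+o(\lambda)$ as $\lambda\to\infty$.

**Proof.** *Step 1: directions.* Let $U=\mathrm{span}(e_2,\dots,e_{d+1})$, and let $Z'$ be the projection of $Z$ on $U$. We choose unit vectors $a_1,\dots,a_J\in U$ in two asymptotic regimes.

In Regime I, $\lambda$ is fixed and $d\to\infty$. Put $\theta=1$, and let the $a_i$ form a $1/d$-net of the unit sphere of $U$.

In Regime II, $\theta\in(0,1/2)$ is fixed, $\lambda\to\infty$, and $d=\lceil(1+\theta/2)\lambda/\theta\rceil$. We use the random covering argument of Gaussian rate-distortion theory (Shannon (1959)). Let $u$ be uniform on the unit sphere of $U$. For a subspace $M\subset U$ of fixed dimension $k$, the variable $|P_Mu|^2$ is $\mathrm{Beta}(k/2,(d-k)/2)$. Hence, for fixed $s\in(0,1)$,
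$$P(|P_Mu|^2\ge s)=(1-s)^{d/2+o(d)}. \tag{3}$$
Let $\pi$ be this probability for $k=1$ and $s=\theta$, and put $J=\lceil\lambda/\pi\rceil$. Averaging over independent uniform choices of the $a_i$ shows that some deterministic choice satisfies
$$P\big(\max_i\langle a_i,u\rangle^2<\theta\big)\le e^{-\lambda}. \tag{4}$$

In both regimes, put
$$w_i=\langle a_i,Z'\rangle,\qquad w=\max_i|w_i|,\qquad w_0=\sqrt{\theta d},\qquad \omega=\lceil\sqrt{w_0}\,\rceil .$$
Call an event *typical* if its probability is $1-o(1/\lambda)$. For random quantities, $o(1)$ means typically smaller in absolute value than any fixed positive number.

*Step 2: predictors.* Let $v_1=e_1$, and let $v_2,\dots,v_N$ be the vectors
$$a_i+\ell e_1,\qquad 1\le i\le J,\qquad \ell=\pm\frac{h}{\omega w_0},\quad h=\omega,\omega+1,\dots,\omega^2 .$$
Then $N>d+1$ and $N\ge\omega^2$. In Regime II, $N=(1-\theta)^{-d/2+o(d)}$.

These vectors are linearly dependent, so we modify them. Choose an $N\times N$ matrix with first column $e_1$ and $j$th column arbitrarily close to $v_j$, such that for every $S$ the minor on the first $|S|$ rows and the columns $S$ is nonzero. This is possible because each such minor is a nonzero polynomial in the free entries. Multiply row $d+1+i$ by $s^i$, for $i\ge1$, and let $s\downarrow0$.

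If $|S|\le d+1$, the span of the columns in $S$ converges to an $|S|$-dimensional subspace of $\mathrm{span}(e_1)\oplus U$. If $|S|>d+1$, it converges to $\mathrm{span}(e_1,\dots,e_{|S|})$. To see the latter, choose a basis of the span whose top square submatrix is the identity. All its remaining entries are multiples of positive powers of $s$.

We therefore obtain a block in which the following projections are within $N^{-2}$, in operator norm, of projections on the stated subspaces:

- $P_{\{j\}}$ and $\mathrm{span}(v_j)$;
- $P_{T\cup\{1\}}$ and $\mathrm{span}(e_1)\oplus M_T$, for each $T\subset\{2,\dots,N\}$.

Here $M_T$ is deterministic and has dimension $k=|T|$. It lies in $U$ if $k\le d$, and equals $\mathrm{span}(e_2,\dots,e_{k+1})$ if $k>d$. For the singleton corresponding to $a_i+\ell e_1$, we take $M_T=\mathrm{span}(a_i)$.

Typically $|Z|^2\le2N$. Using these subspaces then changes the relevant residual sums of squares by at most $3/N$, uniformly for $|x|\le\omega$.

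*Step 3: one variable is best.* We claim that $w/w_0=1+o(1)$ and that, typically,
$$w^2\ge\lambda+2,\qquad |P_{M_T}Z|^2\le w^2+(k-1)\lambda-\tfrac74\quad\text{whenever } k=|T|\ge2. \tag{5}$$
In both regimes, $|Z'|^2/d=1+o(1)$.

First consider $k>d$. Since $Ee^{(Z_1^2-2)/4}<1$, the maximal inequality for nonnegative supermartingales shows that, with probability at least $1-e^{-d/8}$,
$$\sum_{i=d+2}^{k+1}Z_i^2\le2(k-d)+d/2\quad\text{for all }k>d.$$
Together with $|Z'|^2\le5d/4$, this gives $|P_{M_T}Z|^2\le2k-d/4$. This is at most $(k-1)\lambda-7/4$ when $d\ge15$.

Now let $k\le d$. In Regime I, $0\le|Z'|^2-w^2\le|Z'|^2/d^2=o(1)$. All the claims follow because $\lambda\ge2$.

In Regime II, (3) and a union bound over at most $N^k$ subspaces give, for each fixed $k$,
$$\max_{|T|=k}|P_{M_T}Z|^2\le d\{1-(1-\theta)^k+o(1)\}.$$
The case $k=1$, together with (4), yields
$$w^2=\theta d\,(1+o(1))=(1+\theta/2+o(1))\lambda.$$
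Moreover,
$$d\{1-(1-\theta)^k\}\le\theta d+(k-1)\theta(1-\theta)d,\qquad \theta(1-\theta)d\le(1-\theta/2)\lambda+1.$$
This proves (5) for the finitely many $k$ with $2\le k<2+2/\theta$. For the remaining $k\le d$, use $|P_{M_T}Z|^2\le5d/4\le(k-1)\lambda-7/4$.

*Step 4: the shape of $\Psi$.* For $T\subset\{2,\dots,N\}$, let $Q(T)$ be the criterion value of $T\cup\{1\}$ minus $\lambda$. Because $z_1=e_1$, this does not depend on $x$, and it is the infimum over $x$ of the criterion value of $T$. Therefore
$$\Psi_0:=\min_TQ(T)=\inf\Psi,\qquad \Psi_0\le\Psi(x)\le\Psi_0+\lambda. \tag{6}$$
Uniformly in $T$,
$$Q(T)=\sum_{i\ge2}Z_i^2-|P_{M_T}Z|^2+\lambda|T|+o(1).$$
By (5), $\Psi_0=\sum_{i\ge2}Z_i^2-w^2+\lambda+o(1)$. Also by (5), typically every model other than a singleton $\{j\}$ with $j\ge2$ has criterion value at least $\Psi_0+3/2$.

For $|x|\le\omega$, the singleton corresponding to $a_i+\ell e_1$ has criterion value
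$$\Psi_0+(w^2-w_i^2)+\frac{(x-\ell w_i)^2}{1+\ell^2}+o(1). \tag{7}$$
Here $\max|\ell|=\omega/w_0\to0$. If $w_i^2\ge w^2-2$, then $|w_i|/w_0=1+o(1)$. The numbers $\ell w_i$ then form a symmetric grid of mesh $o(1)$, with absolute values running from $1+o(1)$ to $\omega(1+o(1))$.

Taking $|w_i|=w$ in (7) gives a value $\Psi_0+\rho(x)+o(1)$ for $|x|\le\omega/2$. Since $\rho\le1$, indices with $w_i^2<w^2-2$ cannot do better, and the other indices do no better up to $o(1)$. Hence
$$\sup_{|x|\le\omega/2}|\Psi(x)-\Psi_0-\rho(x)|=o(1). \tag{8}$$

*Step 5: derivatives.* The function $\Psi(x)-x^2$ is a minimum of concave functions, so it is concave. Suppose that the left side of (8) is at most $\epsilon<1$, and let $|x|\le\omega/2-1$. Apply
$$\Psi(x+s)\le\Psi(x)+s\Psi'(x)+s^2$$
with $s=\pm\sqrt\epsilon$. This gives $|\Psi'(x)-\rho'(x)|\le4\sqrt\epsilon$ if $|x|\ge\sqrt\epsilon$, and $|\Psi'(x)|\le5$ otherwise.

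Without any restriction, we have $\Psi'(x)^2\le4\lambda$. Indeed, $\Psi'(x)=2\langle e_1,r\rangle$, where $r$ is the optimal residual. Adding $z_1$ lowers the residual sum of squares by at least $\langle e_1,r\rangle^2$, which therefore cannot exceed $\lambda$.

Finally, $|Z_1|+R\le\omega/2-1$ is typical. By the last bound and (6), the exceptional events contribute $o(1)$ to both expectations in (2). This proves (2), eventually, in either regime.

Regime I gives a block for each $\lambda$. Regime II gives $\log N\le(1+O(\theta))\lambda/2+o(\lambda)$. Letting $\theta$ decrease to zero sufficiently slowly completes the proof. ∎

### 7.2 Proof of Theorem 1

*Step 1: the limiting profile.* Let $\phi$ be the standard normal density and put $g_0(m)=E\rho(Z_1+m)$. For $m>0$,
$$q(m):=-\frac{g_0'(m)}{2m}=2\int_0^1(1-x)\phi(x)\,e^{-m^2/2}\,\frac{\sinh(mx)}m\,dx .$$
Since $\coth y-1/y\le y/3$ for $y>0$, the logarithmic derivative of the integrand in $m$ is at most $-2m/3$. Thus $q'(m)\le-(2m/3)q(m)$. Also $0<q<1/2$.

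Fix $A\ge1$, and put $\gamma_0^2=q(A)$ and $F_0(m)=g_0(m)+\gamma_0^2m^2$. Then $F_0'(m)=2m\{q(A)-q(m)\}$. So $F_0$ decreases on $[0,A]$, increases on $[A,\infty)$, and
$$F_0''(A)\ge\tfrac43A^2\gamma_0^2. \tag{9}$$
Since $|\rho'|\le2$,
$$E\rho'(Z_1+A)^2\le8\int_0^1(1-x)\phi(x)e^{-A^2/2}\cosh(Ax)\,dx\le CA\gamma_0^2 \tag{10}$$
for an absolute constant $C$. In the last step, replacing $\cosh$ by $\sinh$ changes the integral by a bounded factor, because $\cosh(Ax)\le1+\sinh(Ax)$ and $\sinh(Ax)\ge\sinh x$.

*Step 2: the actual profile.* Put $R=A+4/(\gamma_0\sqrt\eta)$, and take a block from Lemma 1. Define
$$g(m)=E\psi(m),\qquad \gamma^2=-\frac{g'(A)}{2A},\qquad F(m)=g(m)+\gamma^2m^2.$$
Then $F'(A)=0$. We have $g'(m)=E\psi'(m)$ and, by Gaussian integration by parts, $g''(m)=E\{Z_1\psi'(m)\}$. By (2), these are within $\sqrt\delta$ of $g_0'$ and $g_0''$ on $[0,R]$.

Put $H=A^2\gamma_0^2/2$. By (9), (10) and continuity, we can choose $r_0\in(0,1)$ and then $\delta$, depending only on $A$ and $\eta$, so that $\gamma_0^2/2\le\gamma^2\le2\gamma_0^2$ and, on $[0,R]$,
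$$F(m)-F(A)\ge D(m):=H\min(|m-A|,r_0)^2, \tag{11}$$
$$E\psi'(m)^2+4\gamma^2\le\begin{cases}C_0A\gamma_0^2,&|m-A|\le r_0,\\ 14,&\text{otherwise.}\end{cases} \tag{12}$$
Here $C_0$ is an absolute constant. Near $A$, (11) follows from the convergence of the second derivative. Elsewhere it follows from the monotonicity of $F_0$ on either side of $A$ and the uniform convergence of $F-F(A)$.

*Step 3: the design.* Place $B=\lfloor(p-1)/N\rfloor$ copies of the block on disjoint sets of coordinates. Using one further coordinate, put
$$x_1=(e_1,\dots,e_1,\gamma\sqrt B).$$
Fill any remaining columns with unused coordinate vectors. Those columns and all unused coordinates add the same amount to the minima compared below, so we omit them.

Let $f=Ax_1$. Then $t^2=A^2\gamma^2B$. Define
$$G(m)=\sum_{b=1}^B\psi_b(m)+(\gamma\sqrt B\,m+Z_0)^2,$$
where the $\psi_b$ are independent copies of $\psi$, and $Z_0$ is the noise in the further coordinate.

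Giving $x_1$ the coefficient $A-m$ leaves the response $\xi+mx_1$ to be fitted by the blocks. Consequently:

- the minimum criterion value among models without $x_1$ is $G(A)$;
- the minimum among models with $x_1$ is $\inf_mG(m)+\lambda$.

*Step 4: $A$ nearly minimizes $G$ on the half-line.* We have $EG(m)=BF(m)+1$ and $\mathrm{Var}\,G'(m)\le B\{E\psi'(m)^2+4\gamma^2\}$. Put
$$I=\int_0^R\frac{|G'(m)-EG'(m)|}{1+BD(m)}\,dm .$$
By (12),
$$EI\le\pi\sqrt{2C_0/A}+\frac{\sqrt{14}\,R}{Hr_0^2\sqrt B}.$$
Choose $A=A(\eta)$ so that the first term is at most $\eta/4$. The second is at most $\eta/4$ when $B$ exceeds a constant depending only on $\eta$. Thus $P(I\ge1)\le\eta/2$.

The function $D$ is nondecreasing in $|m-A|$. On $\{I<1\}$, (11) therefore gives, for every $m\in[0,R]$,
$$G(m)-G(A)\ge BD(m)-I\{1+BD(m)\}>-1.$$

For $m\ge R$, use the two events
$$\sum_b\{\psi_b(A)-\inf\psi_b\}\le8B/\eta,\qquad Z_0\ge-\gamma\sqrt B\,A .$$
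The first has probability at least $1-\eta/4$, by (2) and Markov's inequality. The same holds for the second when $B$ is large. On their intersection,
$$G(m)-G(A)\ge-8B/\eta+\gamma^2B(m-A)^2\ge0.$$
Hence $G(A)\le\inf_{m\ge0}G(m)+1$ with probability at least $1-\eta$.

Replacing $\xi$ by $-\xi$ replaces $G(m)$ by $G(-m)$. With probability at least $1/2$, therefore, $\inf_{m\ge0}G=\inf_{m\in\mathbb R}G$. Together with Step 3, this gives the probability statement in (i).

*Step 5: the remaining assertions.* If $f=0$, the minimum without $x_1$ is $G(0)$, and the minimum with $x_1$ is still $\inf G+\lambda$. The difference $G(0)-G(A)$ has mean at least $BHr_0^2$, by (11), and standard deviation $O_\eta(\sqrt B)$, by (12). For $B\ge C(\eta)\lambda$, with probability at least $1-\eta$,
$$G(0)-\inf G\ge BHr_0^2/2>\lambda.$$
On this event $x_1$ is selected. Its squared $z$-statistic is
$$C_\lambda(\hat S\setminus\{1\})-C_\lambda(\hat S)+\lambda\ \ge\ G(0)-\inf G .$$

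Now normalize all columns and put $x_1$ last. Apart from zero rows, the design is
$$\begin{pmatrix}V&v\\0&\gamma/\sqrt{1+\gamma^2}\end{pmatrix},\qquad |v|\le1,$$
where $V$ is block diagonal with copies of one fixed invertible matrix and an identity matrix. The norms of the design and its inverse are bounded independently of $p$. Each cosine involving $x_1$ is at most $B^{-1/2}$ in absolute value.

All the assertions now hold with $K=C'(\eta)\lambda N$ for a sufficiently large $C'(\eta)$. Since $R$ and $\delta$ depend only on $\eta$, Lemma 1 gives $\log K\le\lambda/2+o(\lambda)$. ∎

### 7.3 Proof of Proposition 1

Write $f=v+te_0$, where $v$ lies in the span of the other columns and $e_0$ is a unit vector orthogonal to that span. Let $G(m)$ be the minimum criterion value over models without $x_1$ for the response $\xi+mf$. Discarding $x_1$ requires $G(1)\le G(-1)+\lambda$.

The difference $G(1)-G(-1)$ is symmetric about zero. It is the sum of $4t\langle e_0,\xi\rangle$ and an independent random variable. Its density is therefore at most $1/(4t\sqrt{2\pi})\le1/(10t)$, which gives the result. ∎

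### 7.4 Proof of Corollary 1

Use the design of Theorem 1 with $\lambda=2$ and $\eta/3$ in place of $\eta$. We first show that many models without $x_1$ are nearly tied.

Within one block, let $\Delta$ be the difference between the two smallest criterion values. It is a locally Lipschitz function of the response. The empty model is optimal on a small ball around zero, and is not optimal on a sufficiently distant translate of that ball along $e_1$. Every segment joining corresponding points of the two balls contains a zero of $\Delta$. The response density is bounded below on compact sets. By Fubini's theorem, $P(\Delta\le s)\ge c_1s$ for $0<s\le1$, with $c_1>0$ independent of $B$.

With probability tending to one as $B\to\infty$, at least $c_2\sqrt B$ blocks thus have $\Delta\le1/(4\sqrt B)$, for some $c_2\in(0,1)$. Take $\lfloor c_2\sqrt B\rfloor$ of them, and switch any subcollection to their second-best models. This raises the criterion by at most $1/4$. By Theorem 1(i), with probability at least $1/2-2\eta/3$, at least $e^{c\sqrt p}$ models without $x_1$ are strictly better than every model with $x_1$.

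Let $\Sigma$ be the Gram matrix of the normalized design, and let $b$ be the corresponding coefficient of $x_1$. In the random design problem, $\Sigma_n=X^TX/n\to\Sigma$ in probability. Given an $X$ of full rank,
$$y_n=\Sigma_n^{-1/2}X^TY/\sqrt n\ \sim\ N(b\Sigma_n^{1/2}e_1,I_p).$$
The excess of the residual sum of squares of $S$ over that of the full model is the squared distance from $y_n$ to the span of the columns $S$ of $\Sigma_n^{1/2}$. The full-model residual sum of squares, divided by $n$, tends to one in probability.

Thus the differences between the AIC values converge jointly in distribution to those of the fixed design problem. The event above is open, so the portmanteau theorem applies. Finally, the squared $L_2(P_X)$ distance from the regression function to the span of the other predictors is $t^2/n$. ∎

### 7.5 Proofs of Proposition 2 and Theorem 2

Put $h_S=f-P_Sf$ and $L_S=|P_SY-f|^2=|h_S|^2+|P_S\xi|^2$. The first inequality of the proposition follows at once. Let
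$$V_S=|P_S\xi|^2+\langle h_S,\xi\rangle^2/|h_S|^2,$$
omitting the last term if $h_S=0$. This is chi-squared with at most $|S|+1$ degrees of freedom. Using $2ab\le(1-\alpha)a^2+b^2/(1-\alpha)$ and $1+\alpha\le1/(1-\alpha)$, we get
$$C_\lambda(S)-|\xi|^2=|h_S|^2+2\langle h_S,\xi\rangle-|P_S\xi|^2+\lambda|S|\ \ge\ \alpha L_S-\frac{V_S}{1-\alpha}+\lambda|S|.$$
For any fixed $S_0$, optimality of $\hat S$ now gives
$$\alpha EL_{\hat S}\le e(S_0)+\lambda|S_0|+E\max_S\Big\{\frac{V_S}{1-\alpha}-\lambda|S|\Big\}.$$
Take $s=(1-\alpha)^2/2\ge1/8$. By Jensen's inequality, the last expectation is at most
$$\frac1s\log\sum_S\alpha^{-(|S|+1)/2}e^{-s\lambda|S|}\le4\log\frac1\alpha+\frac{8p}{\sqrt\alpha}e^{-s\lambda}.$$
This proves Proposition 2.

For the upper bounds in Theorem 2, take $S_0=\{1\}$. Use $\alpha=1/2$ in (i), $\alpha=1/\lambda$ in (ii), and a fixed $\alpha$ with $(1-\alpha)^2a>2$ in (iii). For the lower bounds in (i) and (ii), Theorem 1 with $\eta=1/4$ gives $W\ge p/(4K)$. In case (ii), $K\le p^{a/2+o(1)}\le p$ for large $p$. ∎

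### 7.6 Proof of Theorem 3

Let $S_0$ be the support of $\beta$. Fix $D\subset S_0$ with $b^2=|\beta_D|^2\ge z/n$, and condition on the columns outside $D$. Define
$$\Phi(y)=\min_{S:\,S\cap S_0=S_0\setminus D}\{|y-P_Sy|^2+\lambda|S|\}.$$
Write $X_D\beta_D=b\zeta$, where $\zeta$ is standard normal and independent of $\xi$.

On the event $S_0\setminus\hat S=D$, the minimum criterion value is $\Phi(\xi+b\zeta)$. Adding $D$ to a model attaining $\Phi(\xi)$ shows that, on this event,
$$\Phi(\xi+b\zeta)\le\Phi(\xi)+\lambda k. \tag{13}$$

Put $\xi_s=\xi\cos s+\zeta\sin s$ and $\vartheta=\arctan b$, so that $\xi+b\zeta=\sqrt{1+b^2}\,\xi_\vartheta$. Let $\Pi$ project on the orthogonal complement of the columns outside $D$. Its rank is at least $\kappa n$. Every residual sum of squares in the definition of $\Phi(y)$ is at least $|\Pi y|^2$, so
$$\Phi(\xi+b\zeta)\ge\Phi(\xi_\vartheta)+b^2|\Pi\xi_\vartheta|^2.$$
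Except with probability $e^{-\kappa n/16}$, we have $|\Pi\xi_\vartheta|^2\ge\kappa n/2$. Put $\bar b=\min(b,1)$. Since $\lambda k\le\kappa nb^2/4$, inequality (13) then implies
$$\Phi(\xi)-\Phi(\xi_\vartheta)\ge\kappa n\bar b^2/4. \tag{14}$$

We bound the probability of (14) by the rotation argument of Maurey and Pisier (Pisier (1986)). For each $s$, the vectors $\xi_s$ and $d\xi_s/ds$ are independent and standard normal. Also, $|\nabla\Phi(y)|\le2|y|$ almost everywhere. Integrating along the path and applying Jensen's inequality gives
$$Ee^{u\{\Phi(\xi)-\Phi(\xi_\vartheta)\}}\le Ee^{2u^2\vartheta^2|\xi|^2}\le e^{4nu^2\vartheta^2}\qquad\text{if }8u^2\vartheta^2\le1.$$
Use $\vartheta\le2\bar b$ and $u=\kappa/128$. The probability of (14) is at most $\exp(-\kappa^2n\bar b^2/1024)$. Since $z\le n\bar b^2\le n$,
$$P(S_0\setminus\hat S=D)\le2\exp(-\kappa^2z/1024).$$
Summing over at most $2^k$ sets $D$ completes the proof. ∎

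### 7.7 Proof of Proposition 3

Rescale the columns to unit length, and let $S_0$ be the support of $\beta$. Define
$$\Lambda(y)=\min_{b:\,b_{S_0}=0}\{|y-Xb|^2/2+\tau\|b\|_1\}.$$
Its gradient is the projection of $y$ on the symmetric convex set $\{r:|\langle x_j,r\rangle|\le\tau\text{ for }j\notin S_0\}$. The gradient is therefore odd and 1-Lipschitz. By the Gaussian Poincaré inequality, $E|X_{S_0}^T\nabla\Lambda(\xi)|^2\le k$.

The function $u\mapsto\Lambda(\xi-X_{S_0}u)$ is a partial minimum of a $\kappa$-strongly convex function, so it is $\kappa$-strongly convex. By the Lasso optimality conditions, its gradient at $\hat u=(\hat b-\beta)_{S_0}$ has norm at most $\tau\sqrt k$. Hence
$$\kappa|\hat u|\le\tau\sqrt k+|X_{S_0}^T\nabla\Lambda(\xi)|,$$
and $E|\hat u|^2\le k(1+\tau)^2/\kappa^2$. The sum of the squared discarded coefficients is at most $|\hat u|^2$. Undoing the scaling gives the result. ∎
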